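# A short proof of the convergence rates of the eigenvector empirical spectral distribution of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Qin and Bai bounded the Kolmogorov distance between the expected eigenvector empirical spectral distribution (VESD) of a sample covariance matrix and the Marčenko–Pastur law. Under a finite 10th moment, their rate is $N^{-1/2}$ when the ratio of the dimension $n$ to the sample size $N$ stays away from 1, and it degrades to $N^{-1/8}$ near 1. We give a short elementary proof of the rate $N^{-1/2}$, uniformly up to $n=N$, under a finite 8th moment. The proof removes one row and one column of the data matrix. It uses no truncation, no local law and no known rate for the eigenvalues. The rates $N^{-1/4}$ in probability and $N^{-1/4+\varepsilon}$ almost surely are then deduced, also uniformly up to $n=N$.

## 1. Introduction and main results

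Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_N)$ be the $n\times N$ corner of an infinite array $(X_{ij})$ of i.i.d. complex random variables with $\mathrm EX_{11}=0$ and $\mathrm E|X_{11}|^2=1$. Let $S_n=\mathbf X\mathbf X^*/N$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $\nu_i$. Its empirical spectral distribution (ESD), and its VESD in the direction of a nonrandom unit vector $x\in\mathbb C^n$, are
$$
F^{S_n}(\lambda)=\frac1n\sum_{i=1}^n \mathrm I(\lambda_i\le\lambda),\qquad
H^{S_n}(\lambda)=\sum_{i=1}^n|\nu_i^*x|^2\,\mathrm I(\lambda_i\le\lambda).
$$
Write $y=y_n=n/N\le1$. The Marčenko–Pastur distribution $F_y$ has density
$$
\frac{\sqrt{(\lambda-a)(b-\lambda)}}{2\pi y\lambda}\,\mathrm I(a\le\lambda\le b),\qquad a=(1-\sqrt y)^2,\quad b=(1+\sqrt y)^2 .
$$
It describes the limit of the ESD [11] and, as Bai, Miao and Pan [2] showed, that of the VESD. We study the distances
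$$
\Delta^H=\sup_\lambda|\mathrm EH^{S_n}(\lambda)-F_y(\lambda)|,\qquad
\Delta^H_p=\sup_\lambda|H^{S_n}(\lambda)-F_y(\lambda)|.
$$

Rates for the expected ESD go back to Bai [1]. Götze and Tikhomirov [8] obtained the rate $N^{-1/2}$ up to $y=1$ by passing to the symmetrized singular values. For the VESD, Xia, Qin and Bai [17, Theorem 1.1] proved that $\mathrm E|X_{11}|^{10}<\infty$ implies
$$
\Delta^H=\begin{cases}O(N^{-1/2}a^{-3/4}),& N^{-1/2}\le a<1,\\ O(N^{-1/8}),& a<N^{-1/2}.\end{cases}\tag{1.1}
$$
Under a finite 8th moment they also showed that $\Delta_p^H$ is $O_p(N^{-1/4}a^{-1/2})$ for $a\ge N^{-1/4}$ and $O_p(N^{-1/8})$ otherwise. These bounds hold almost surely with an extra factor $N^\varepsilon$ [17, Theorems 1.6 and 1.8].

Xi, Yang and Yin [16] later derived the sharper rates $N^{-1+\varepsilon}$ for $\Delta^H$ and $N^{-1/2+\varepsilon}$ for $\Delta^H_p$ from anisotropic local laws. They require $y$ to stay away from 1, and $\mathrm EX_{11}^2=0$ in the complex case, so their theorem covers only part of (1.1). Recent proofs of the anisotropic local law [7, 10] assume a concentration of quadratic forms that finitely many moments do not provide. We do not recover the rates of [16]. Our aim is a short proof of the results of [17] in their whole range.

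**Theorem 1.1.** *Suppose that $\mathrm E|X_{11}|^8<\infty$ and $0<y_0\le y_n\le1$. Then, for every unit vector $x\in\mathbb C^n$,*
$$\Delta^H\le CN^{-1/2},$$
*where $C$ depends only on $y_0$ and an upper bound for $\mathrm E|X_{11}|^8$.*

**Remark 1.2.** Since $a<1$, Theorem 1.1 implies both cases of (1.1). The lower bound on $y_n$ is part of the setting of [17], where $y_n$ has a positive limit. It cannot be dropped: for $n=1$ and entries $\pm1$ we have $S_n=1$, so $\Delta^H\ge1/2$.

The next two theorems contain Theorems 1.6 and 1.8 of [17].

**Theorem 1.3.** *Under the assumptions of Theorem 1.1, $\Delta_p^H=O_p(N^{-1/4})$.*

**Theorem 1.4.** *Under the same assumptions, $\Delta_p^H=O(N^{-1/4+\varepsilon})$ almost surely for every $\varepsilon>0$.*

**Remark 1.5.** Three observations make the proof of Theorem 1.1 short.

1. Stieltjes transforms are integrated along a vertical line. An error of order $1/(Nv^2)$ at height $v$ is therefore enough.
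2. The error in the equation for the trace is proportional to the imaginary part of the factor by which we must divide. The edges of the spectrum thus need no separate treatment, and no root of a quadratic has to be selected.
3. When a column is removed, the denominator containing that column is absorbed back into the full resolvent, where the symmetry of the columns controls it. A second-order expansion then suffices, with no exceptional events.

Several ingredients are borrowed. The symmetrization and the vertical integration are used for the ESD in [8], and Lemma 2.1 is a form of Pleijel's inequality [12]. The factor in item 2 is bounded below by its imaginary part in [9], for Wigner matrices. The column identity (4.3) is also the starting point of [17]. The variance argument in Lemma A.2 follows Shcherbina [13].

**Remark 1.6.** Our notation is as follows.

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|Z\|_p=(\mathrm E|Z|^p)^{1/p}$.
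- $e_1,\dots,e_n$ are the coordinate vectors.
- $C$ is a large constant and $\theta_0\le1/2$ a small positive one. Both depend only on the quantities named in Theorem 1.1, and $C$ may change from line to line. A constant $C_p$ may also depend on $p$.

Section 2 sets up the transforms and the smoothing inequality. Section 3 reduces Theorem 1.1 to two estimates, which are proved in Section 4 and Appendix A. Sections 5 and 6 prove Theorems 1.3 and 1.4. Appendix B states the classical moment inequalities that we quote. Appendix C contains a truncation needed only for Theorems 1.3 and 1.4.

## 2. Main tools

### 2.1. Stieltjes transform

Throughout, $z=u+iv$ with $v>0$. For a distribution function $G$ on $[0,\infty)$, let $\widetilde G$ be the distribution function of $\pm\sqrt\lambda$, where $\lambda\sim G$ and the sign is fair and independent. Then $G(u^2)=2\widetilde G(u)-1$ for $u\ge0$, and the Stieltjes transform of $\widetilde G$ is
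$$
s_G(z)=\int\frac{d\widetilde G(t)}{t-z}=\int\frac{z}{\lambda-z^2}\,dG(\lambda).
$$
Accordingly, for a positive semidefinite matrix $W$ we put
$$R(W)=z(W-z^2I)^{-1}.$$
This matrix is normal and has norm at most $1/v$. Since $\Im\frac z{\lambda-z^2}=v\frac{|z|^2+\lambda}{|\lambda-z^2|^2}$, every vector $r$ satisfies
$$
\|R(W)r\|^2+|z|^{-2}\|W^{1/2}R(W)r\|^2=v^{-1}\,\Im\, r^*R(W)r.\tag{2.1}
$$
Let $P=R(W)$ and $B=z+r^*Pr$, so that $\Im B\ge v+v\|Pr\|^2$. The Sherman–Morrison formula gives
$$
R(W+rr^*)=P-\frac{Prr^*P}{B},\qquad r^*R(W+rr^*)=\frac zB\,r^*P,\tag{2.2}
$$
and hence
$$
|\operatorname{tr}R(W+rr^*)-\operatorname{tr}P|=\frac{|r^*P^2r|}{|B|}\le\frac1v.\tag{2.3}
$$

For $s=s_{F_y}(z)$, the Marčenko–Pastur equation takes the form [8, (3.11)]
$$
1+(k+ys)s=0,\qquad k=z-\frac{1-y}z.\tag{2.4}
$$
Note that $\Im k\ge v$. We need two consequences:
$$
|s|\le y^{-1/2},\qquad |1-z(z+ys)|\ge y^{1/2}.\tag{2.5}
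$$
To see them, put $\beta_0=z+ys$ and rearrange (2.4) as $-1/s=k+ys=z-1/\beta_0$. Taking imaginary parts shows that $\Im s/|s|^2$ is at least $y\Im s$, and also at least $y\Im s/|\beta_0|^2$. As $\Im s>0$ and $1-z\beta_0=\beta_0/s$, this proves (2.5).

### 2.2. A Berry–Esseen type inequality

**Lemma 2.1.** *Let $F,G$ be distribution functions on $[0,\infty)$. For $u\ge0$ and $v>0$,*
$$
|F(u^2)-G(u^2)|\le\int_v^\infty|s_F-s_G|(u+it)\,dt+4v\bigl(|s_F|+|s_G|\bigr)(u+iv).
$$

*Proof.* Put
$$G_v=\int\Bigl(\frac12-\frac1\pi\arctan\frac{t-u}v\Bigr)d\widetilde G(t),$$
and define $F_v$ likewise. Then $\partial_vG_v=\pi^{-1}\Re s_G(u+iv)$, and $G_v\to1/2$ as $v\to\infty$. Therefore
$$|F_v-G_v|\le\frac1\pi\int_v^\infty|s_F-s_G|(u+it)\,dt.$$
Let $\phi=\arctan\frac v{t-u}$, with $\phi=-\pi/2$ at $t=u$. Then
$$
\widetilde G(u)-G_v=-\frac1\pi\int\phi\,d\widetilde G,\qquad
v\,s_G(u+iv)=\int(\sin\phi\cos\phi+i\sin^2\phi)\,d\widetilde G .
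$$
Since $|\phi-\sin\phi\cos\phi|=\bigl|\int_0^\phi2\sin^2\psi\,d\psi\bigr|\le\pi\sin^2\phi$, we get $|\widetilde G(u)-G_v|\le2v|s_G(u+iv)|$. The same holds for $F$. Finally, $F(u^2)-G(u^2)=2(\widetilde F(u)-\widetilde G(u))$. ∎

## 3. Proof of Theorem 1.1

Write $R=R(S_n)$ and set
$$
\theta=\frac1{Nv^2},\qquad h_x=\mathrm E\,x^*Rx,\qquad s_n=\frac1n\mathrm E\operatorname{tr}R,\qquad M=1+\sup_{\|x\|=1}|h_x|,
$$
$$
\beta=z+ys_n,\qquad \delta_x=\beta(1+zh_x)-h_x .
$$
Thus $h_x=s_G(z)$ for $G=\mathrm EH^{S_n}$, and $M\le1+1/v$ is finite. By the symmetry of the rows, $h_{e_1}=s_n$.

Lemma A.2 and Section 4 show, respectively, that for $\theta\le\theta_0$ and all unit vectors $x$,
$$
|s_n-s|\le C\theta,\qquad |\delta_x|\le C\theta M.\tag{3.1}
$$

**Lemma 3.1.** *If $\theta_0$ is small enough, then $|h_x-s|\le C\theta$ for all unit vectors $x$, whenever $|u|\le2$ and $\theta\le\theta_0$.*

*Proof.* The definition of $\delta_x$ gives
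$$(1-z\beta)(h_x-s_n)=\delta_{e_1}-\delta_x .$$
We have $|z|\theta\le2\theta+v\theta\le2\theta+\sqrt\theta$. By (2.5) and (3.1), for small $\theta_0$,
$$|1-z\beta|\ge\sqrt y-C|z|\theta\ge\sqrt{y_0}/2 .$$
So (3.1) yields $|h_x-s|\le C\theta M$. Taking the supremum over $x$ gives $M\le1+y_0^{-1/2}+C\theta M$. Hence $M\le C$ once $\theta_0$ is small. ∎

Now apply Lemma 2.1 with $v=(\theta_0N)^{-1/2}$. For $0\le u\le2$, Lemma 3.1 and (2.5) give
$$
|\mathrm EH^{S_n}(u^2)-F_y(u^2)|\le\int_v^\infty\frac{C\,dt}{Nt^2}+Cv\le CN^{-1/2}.
$$
Both distribution functions vanish on $(-\infty,0)$. Since $F_y(4)=1$, their distance on $[4,\infty)$ is largest at 4. This proves Theorem 1.1. ∎

## 4. The bound for $|\delta_x|$

Let $\theta\le\theta_0$. For $1\le j\le N$ put
$$
P_j=R(S_n-\mathbf X_j\mathbf X_j^*/N),\qquad L_j=x^*P_j\mathbf X_j,\qquad T_j=z^{-1}\mathbf X_j^*Rx .
$$
By (2.2) and (2.1),
$$
x^*P_jx-x^*Rx=\frac{L_jT_j}N,\qquad
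\frac1N\sum_{j=1}^N|T_j|^2=\frac{\|S_n^{1/2}Rx\|^2}{|z|^2}\le\frac{\Im\,x^*Rx}v.\tag{4.1}
$$
Write $P=P_1$ and $T=T_1$, and let $\mathrm E_1$ denote integration over $\mathbf X_1$, which is independent of $P$. The $T_j$ have the same law, so
$$
\|T\|_2\le\min\bigl(\sqrt{M/v},\,1/v\bigr).\tag{4.2}
$$
Put $U=x^*\mathbf X_1$. The same symmetry and the identity $S_nR=zI+z^2R$ give
$$
\mathrm E\,UT=z^{-1}\mathrm E\,x^*S_nRx=1+zh_x.\tag{4.3}
$$
Since $\|L_1\|_2\le1/v$, (4.1), (4.2) and (2.1) show that, for every unit vector $x$,
$$
|\mathrm E\,x^*Px-h_x|\le\theta,\qquad \mathrm E\|Px\|^2\le M/v.\tag{4.4}
$$

Next define
$$
V=\mathbf X_1^*Px,\qquad B=z+\frac{\mathbf X_1^*P\mathbf X_1}N,\qquad \widehat B=\mathrm E_1B=z+\frac{\operatorname{tr}P}N,
$$
and let $\xi=B-\widehat B$ and $\zeta=\widehat B-\beta$. Both $B$ and $\widehat B$ have imaginary part at least $v$.

By (2.2), $V=BT$. This can be written either as $\beta T=V-\zeta T-\xi T$ or as $T=(V-\xi T)/\widehat B$. Substituting the second form into the last term of the first gives
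$$
\beta T=V-\zeta T-\frac{\xi V}{\widehat B}+\frac{\xi^2T}{\widehat B}.
$$
Multiply by $U$ and take expectations. By (4.3) and $\mathrm E_1UV=x^*Px$,
$$
\delta_x=(\mathrm E\,x^*Px-h_x)-\mathrm E\,\zeta UT-\mathrm E\frac{\xi UV}{\widehat B}+\mathrm E\frac{\xi^2UT}{\widehat B}.\tag{4.5}
$$
The first term has modulus at most $\theta$, by (4.4). We bound the other three in turn.

*The second term.* We have $\zeta=(\operatorname{tr}P-\mathrm E\operatorname{tr}R)/N$. So (2.3) and Lemma A.2 give $\|\zeta\|_2\le\theta v+C\theta\sqrt v$. As $U$ is independent of $\zeta$ and $\|U\|_2=1$, (4.2) yields
$$
|\mathrm E\,\zeta UT|\le\|\zeta\|_2\|T\|_2\le\theta+C\theta\sqrt M .
$$

*The third term.* Let $\tau=|\mathrm EX_{11}^2|^2$ and $\kappa=\mathrm E|X_{11}|^4-2-\tau$. Computing entry by entry, as in [4, (1.15)],
$$
\mathrm E_1\bigl[\xi\,\mathbf X_1\mathbf X_1^*\bigr]=N^{-1}A,\qquad A=P+\tau P^T+\kappa\operatorname{diag}(P).
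$$
Hence $\mathrm E_1\xi UV=N^{-1}x^*APx$. Moreover,
$$
\|x^*P\|=\|Px\|,\qquad \|x^*P^T\|=\|P\bar x\|,\qquad \|x^*\operatorname{diag}(P)\|^2\le\sum_i|x_i|^2\|Pe_i\|^2 .
$$
Applying (4.4) to $x$, $\bar x$ and the $e_i$ gives $\mathrm E\|x^*A\|^2\le CM/v$. By the Cauchy–Schwarz inequality,
$$
\Bigl|\mathrm E\frac{\xi UV}{\widehat B}\Bigr|\le\frac1{Nv}\,\mathrm E\bigl(\|x^*A\|\,\|Px\|\bigr)\le C\theta M .
$$

*The fourth term.* By Lemma B.1 and (2.1),
$$\mathrm E_1|\xi|^4\le C(N^{-2}\operatorname{tr}PP^*)^2\le C(\theta v\,\Im\widehat B)^2,$$
so $\|\xi^2/\widehat B\|_2\le C\theta v$. Lemma B.1 also gives $\|U\|_8\le C$ and $\|T\|_8\le\|V\|_8/v\le C/v^2$. Interpolating the last bound with (4.2),
$$\|T\|_{8/3}\le\|T\|_2^{2/3}\|T\|_8^{1/3}\le CM^{1/3}/v .$$
Since $\frac12+\frac18+\frac38=1$, Hölder's inequality gives
$$
\Bigl|\mathrm E\frac{\xi^2UT}{\widehat B}\Bigr|\le\|\xi^2/\widehat B\|_2\,\|U\|_8\,\|T\|_{8/3}\le C\theta M^{1/3}.
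$$

As $M\ge1$, (4.5) now gives $|\delta_x|\le C\theta M$. ∎

## 5. Proof of Theorem 1.3

In this section $R$, $P_j$, $L_j$, $T_j$ and $h_x$ are formed from the truncated and standardized entries $X'_{ij}$ of Appendix C. The function $H^{S_n}$ still refers to the original entries. Fix $p\ge4$, let $N$ be large, and take $0\le u\le2$ and $v\ge v_1:=N^{-1/4}$.

Put $Z=x^*Rx$, $Z_j=x^*P_jx$ and $\Gamma=(\sum_j|Z-Z_j|^2)^{1/2}$. Lemma B.2 gives $\|Z-h_x\|_p\le C_p\|\Gamma\|_p$. Consequently, both $\|Z\|_p$ and $\|Z_1\|_p$ are at most $|h_x|+C_p\|\Gamma\|_p$.

By (4.1),
$$\Gamma^2\le(Nv)^{-1}|Z|\max_j|L_j|^2.$$
By Lemma B.1, (C.1) and (2.1),
$$
\bigl\|\max_j|L_j|\bigr\|_{2p}\le N^{1/(2p)}\|L_1\|_{2p}\le C_pN^{1/4-1/(2p)}\bigl(\|Z_1\|_p/v\bigr)^{1/2}.
$$
The Cauchy–Schwarz inequality therefore gives
$$
\|\Gamma\|_p\le C_pN^{-1/4-1/(2p)}v^{-1}\bigl(|h_x|+\|\Gamma\|_p\bigr).
$$
The coefficient on the right tends to zero uniformly in $v\ge v_1$, and $\Gamma$ is bounded, so the last term can be absorbed. Also $|h_x|\le C\min(1,1/v)$ by Lemma 3.1. Hence
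$$
\|Z-h_x\|_p\le C_pN^{-1/4-1/(2p)}\min(v^{-1},v^{-2}).\tag{5.1}
$$

On the event $\Omega_N$ of Appendix C, Lemma 3.1 and (C.2) give
$$|s_{H^{S_n}}-s|\le|Z-h_x|+CN^{-3/4}v^{-2}.$$
On that event, Lemma 2.1 yields $|H^{S_n}(u^2)-F_y(u^2)|\le CN^{-1/4}+\Phi(u)$, where
$$
\Phi(u)=\int_{v_1}^\infty|Z-h_x|(u+it)\,dt+4v_1|Z-h_x|(u+iv_1).
$$
By (5.1) and Minkowski's inequality, $\|\Phi(u)\|_p\le C_pN^{-1/4-1/(2p)}\log N$.

Let $m=\lceil N^{1/4}\rceil$ and choose $u_0,\dots,u_m\in[0,2]$ with $F_y(u_l^2)=l/m$. By monotonicity,
$$\Delta_p^H\le\frac1m+\max_l|H^{S_n}(u_l^2)-F_y(u_l^2)|.$$
Markov's inequality and a union bound now show that, for every $\varepsilon\ge0$,
$$
\mathrm P\bigl(\Omega_N\cap\{\Delta^H_p>CN^{-1/4+\varepsilon}\}\bigr)\le C_pN^{-1/4-p\varepsilon}(\log N)^p.\tag{5.2}
$$
Since $\mathrm P(\Omega_N)\to1$, the choice $\varepsilon=0$ proves Theorem 1.3. ∎

## 6. Proof of Theorem 1.4

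Given $\varepsilon>0$, take $p\ge\max(4,1/\varepsilon)$. The right side of (5.2) is then summable in $N$. Almost surely $\Omega_N$ occurs for all large $N$, so the Borel–Cantelli lemma finishes the proof. ∎

## Appendix A

Here we prove the two estimates on the trace used in Sections 3 and 4. The argument relies only on Section 2.1 and Appendix B, and needs only four moments.

**Lemma A.1.** *Let $D$ be a complex random variable with $\Im D\ge v$ and mean $d$, and put $g=\mathrm E(-1/D)$. If $\mathrm E|D-d|^2\le\epsilon v\,\Im d$ with $\epsilon\le1/2$, then*
$$
\Bigl|g+\frac1d\Bigr|\le\epsilon\,\frac{\Im d}{|d|^2},\qquad \frac{\Im d}{|d|^2}\le2\,\Im g .
$$

*Proof.* For the first bound, take expectations in
$$\frac1D=\frac1d-\frac{D-d}{d^2}+\frac{(D-d)^2}{d^2D}$$
and use $|D|\ge v$. The second bound follows from the first, because $\Im(-1/d)=\Im d/|d|^2$. ∎

**Lemma A.2.** *If $\theta_0$ is small enough and $\theta\le\theta_0$, then*
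$$
|s_n-s|\le C\theta,\qquad \operatorname{Var}(N^{-1}\operatorname{tr}R)\le C\theta^2v .
$$

*Proof.* Let $\underline S=\mathbf X^*\mathbf X/N$, let $q^*$ be the first row of $\mathbf X/\sqrt N$, and put
$$
Q=R(\underline S-qq^*),\qquad D=z+q^*Qq,\qquad K=q^*Q^2q .
$$
The matrix $Q$ is independent of $q$. Let $\mathrm E_q$ denote integration over $q$, and set $\widehat D=\mathrm E_qD$, $\widehat K=\mathrm E_qK$ and $d=\mathrm ED$.

Take the $(1,1)$ entry of the identity $I+zR=(Nz)^{-1}\mathbf XR(\underline S)\mathbf X^*$. By (2.2), it reads $1+zR_{11}=q^*Qq/D=1-z/D$. Hence
$$s_n=\mathrm ER_{11}=\mathrm E(-1/D).$$
The matrix $\underline S$ has the eigenvalues of $S_n$ and $N-n$ additional zeros, so $\operatorname{tr}R(\underline S)=\operatorname{tr}R-(N-n)/z$. Since $\widehat D=z+N^{-1}\operatorname{tr}Q$, (2.3) gives
$$
|\widehat D-k-N^{-1}\operatorname{tr}R|\le\theta v.\tag{A.1}
$$
By Lemma B.1, $\|Q\|\le1/v$ and (2.1),
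$$
\mathrm E_q|D-\widehat D|^2+v^2\,\mathrm E_q|K-\widehat K|^2\le CN^{-2}\operatorname{tr}QQ^*\le C\theta v\,\Im\widehat D.\tag{A.2}
$$
Applying Lemma A.1 under $\mathrm E_q$ and then averaging, we obtain
$$
\mathrm E\bigl(\Im\widehat D/|\widehat D|^2\bigr)\le2\,\Im s_n.\tag{A.3}
$$

*The variance.* By (2.2) and (2.3), $\operatorname{tr}R(\underline S)=\operatorname{tr}Q-K/D$ and $|K/D|\le1/v$. The quantity $\operatorname{tr}Q-\widehat K/\widehat D$ does not depend on the first row, and
$$
\frac KD-\frac{\widehat K}{\widehat D}=\frac{(K-\widehat K)-(K/D)(D-\widehat D)}{\widehat D}.
$$
By (A.2) and (A.3), this difference has mean square at most $C\theta v^{-1}\Im s_n$. The Efron–Stein inequality (Lemma B.2 with $p=2$), applied to the $n$ rows, gives
$$
\operatorname{Var}(N^{-1}\operatorname{tr}R)\le C\theta^2v\,y\,\Im s_n.\tag{A.4}
$$

*The mean.* Put
$$J=\Im(k+ys_n)\ge v+y\Im s_n .$$
By (A.1), $|d-k-ys_n|\le\theta v$, and so $J/2\le\Im d\le2J$. From (A.1), (A.2) and (A.4),
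$$
\mathrm E|D-d|^2=\mathrm E|D-\widehat D|^2+\operatorname{Var}\widehat D\le C\theta v\,\Im d+C\theta^2vJ\le C\theta v\,\Im d .
$$
Thus Lemma A.1 applies to $D$ unconditionally. Its second bound gives
$$\frac{y\,\Im s_n}{2|d|^2}\le\frac{\Im d}{|d|^2}\le2\,\Im s_n,$$
so $|d|\ge\sqrt y/2$. Its first bound then gives $|s_n|\le C$ and $|1+ds_n|\le C\theta J$. In particular, (A.4) is the asserted variance bound. Furthermore,
$$|1+(k+ys_n)s_n|\le C\theta J+\theta v|s_n|\le C\theta J.$$
On the other hand, subtracting (2.4) shows that
$$
1+(k+ys_n)s_n=(s_n-s)(k+ys_n+ys).
$$
The last factor has imaginary part at least $J$. Therefore $|s_n-s|\le C\theta$. ∎

## Appendix B

We quote the following classical moment inequalities.

**Lemma B.1** ([15]; [3, Lemma 2.7]). *Let $w$ be a vector of i.i.d. complex entries with mean 0 and variance 1. For a nonrandom vector $c$, a nonrandom matrix $A$ and $p\ge2$,*
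$$
\|c^*w\|_p\le C_p\|w_1\|_p\,\|c\|,\qquad
\|w^*Aw-\operatorname{tr}A\|_p\le C_p\|w_1\|_{2p}^2\,(\operatorname{tr}AA^*)^{1/2},
$$
*where $C_p$ depends only on $p$.*

The second inequality is used only with $p=2$ and $p=4$.

**Lemma B.2** ([6] for $p=2$; [5, 14] for $p>2$). *Let $Z$ be a bounded function of finitely many independent random vectors. For each $j$, let $Z_j$ be a bounded function of all of them except the $j$th. For $p\ge2$,*
$$
\|Z-\mathrm EZ\|_p\le C_p\Bigl\|\Bigl(\sum_j|Z-Z_j|^2\Bigr)^{1/2}\Bigr\|_p ,
$$
*where $C_p$ depends only on $p$.*

To obtain this form, let $\mathcal F_j$ be generated by the first $j$ vectors. The martingale differences of $Z$ are
$$\gamma_j=\mathrm E(Z-Z_j\mid\mathcal F_j)-\mathrm E(Z-Z_j\mid\mathcal F_{j-1}).$$
Burkholder's inequality [5] bounds $\|\sum_j\gamma_j\|_p$ by $C_p\|(\sum_j|\gamma_j|^2)^{1/2}\|_p$. Stein's inequality [14, Chapter IV] states that, for any filtration $(\mathcal G_j)$ and any $f_j\in L^p$,
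$$\Bigl\|\Bigl(\sum_j|\mathrm E(f_j\mid\mathcal G_j)|^2\Bigr)^{1/2}\Bigr\|_p\le C_p\Bigl\|\Bigl(\sum_j|f_j|^2\Bigr)^{1/2}\Bigr\|_p .$$
Apply it to each of the two terms of $\gamma_j$. Theorem 1.1 needs only the case $p=2$.

## Appendix C

This appendix is used only in Sections 5 and 6.

### C.1. Truncation

Let $\Omega_N$ be the event that $|X_{ij}|\le N^{1/4}$ for all $i,j\le N$. We have
$$
\sum_{i,j}\mathrm P\bigl(|X_{ij}|^4>\max(i,j)\bigr)\le\sum_{l\ge1}2l\,\mathrm P(|X_{11}|^4>l)\le C\,\mathrm E|X_{11}|^8<\infty .
$$
So almost surely only finitely many entries satisfy $|X_{ij}|^4>\max(i,j)$. Hence, almost surely, $\Omega_N$ occurs for all large $N$.

### C.2. Centralization and rescaling

Let $\mu$ and $\sigma^2$ be the mean and variance of $X_{11}\mathrm I(|X_{11}|\le N^{1/4})$. The 8th moment gives $|\mu|\le CN^{-7/4}$ and $|1-\sigma|\le CN^{-3/2}$. For large $N$ put
$$X'_{ij}=\sigma^{-1}\bigl(X_{ij}\mathrm I(|X_{ij}|\le N^{1/4})-\mu\bigr).$$
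These variables are i.i.d. with mean 0 and variance 1. Their 8th moments are bounded uniformly in $N$, so Lemma 3.1 applies to them. Since $|X'_{ij}|\le2N^{1/4}$,
$$
\|X_{11}'\|_{2p}\le C_pN^{1/4-1/p}\qquad(p\ge4).\tag{C.1}
$$

On $\Omega_N$ we have $|X_{ij}-X'_{ij}|\le CN^{-5/4}$, so $N^{-1/2}\|\mathbf X-\mathbf X'\|\le CN^{-3/4}$. The matrix $R(S_n)$ is the upper left block of the resolvent at $z$ of the Hermitian matrix
$$N^{-1/2}\begin{pmatrix}0&\mathbf X\\ \mathbf X^*&0\end{pmatrix}.$$
The resolvent identity therefore gives, on $\Omega_N$ and for all $z$ with $v>0$,
$$
\|R(S_n)-R(\mathbf X'\mathbf X'^*/N)\|\le CN^{-3/4}v^{-2}.\tag{C.2}
$$
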